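# When Does Confidence-Based Editing Avoid Model Collapse?

Claude

*Autonomous unpublished manuscript*

## Abstract

Token-level editing resamples the data points on which the current model is confident and keeps the rest. Its guarantee against model collapse is argued in linear regression, but for editing masks that never look at the labels. We ask what happens in the same model when the masks really are chosen by confidence. Editing always stops, so the test error is bounded for almost every design, but the bound can be enormous. In fixed dimension, we show that each fit recoils from the Steiner point of the convex hull of all earlier fits. If the confidence band has half-width below about $1.81\sigma$, the squared error stays of order $1/T$ forever, where $T$ is the sample size. Above about $2.68\sigma$, with probability bounded away from zero, it reaches a constant within $\log_2T$ rounds, far sooner than under purely synthetic training. In dimension one, the second threshold is sharp. When the dimension is a small fixed fraction of $T$, a narrow band is safe, while a band of large constant width makes the error grow linearly for exponentially many rounds.

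## 1. Introduction

A model that is retrained on its own output accumulates error (Shumailov et al., 2024; Dohmatob et al., 2024). Zhu et al. (2025) propose a remedy, ToEdit, which resamples a token only if the model assigns it high probability. Surprising tokens are left alone, so the tails of the data should survive and anchor later models.

Their supporting theory describes editing by diagonal masks $M_1,M_2,\dots$. The argument uses $M_iM_j=0$ for $i\ne j$ and treats the masks as independent of the noise. Confidence-based masks have neither property. A resampled point may be selected again, and a protected point loses its protection when the fit moves toward it. This leaves two questions. **(Q1)** Does confidence-based editing ever stop? **(Q2)** How far does the fit travel before it does?

**Contributions.**

- We prove that editing stops almost surely for every threshold (Proposition 1).
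- We derive the law of motion of the fit, uniformly over all generations in which the error has stayed small (Theorem 2).
- In fixed dimension, we find a transition from error of order $1/T$ to error of order one, and locate it exactly in dimension one (Theorem 3).
- In proportional dimension, we prove stability for narrow bands and collapse for wide bands (Theorem 4).

## 2. Background

Take $T$ Gaussian covariates in dimension $d$ and noise variance $\sigma^2$. If every label is resynthesized in every round, the $n$-th least squares fit has test error (Dohmatob et al., 2024)

$$E_{test}^{\rm collapse}(\hat w_n)=\frac{\sigma^2d}{T-d-1}\,n. \tag{1}$$

Accumulating the data replaces $n$ by a constant at most $\pi^2/6$ (Gerstgrasser et al., 2024; Dey & Donoho, 2024). Zhu et al. (2025) state the constant $2$ for editing, and we do not use that statement. Recent analyses of selection apply an external verifier to freshly generated batches (Yi et al., 2025; Sheen & Zhou, 2026). To our knowledge, no earlier result covers a persistent dataset that is overwritten according to the refitted model's own confidence. Appendix B gives further comparisons and the sources of our tools.

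## 3. Confidence-Based Editing

### 3.1 Method

Let $X\in\mathbb R^{T\times d}$ have independent rows $x_i\sim\mathcal N(0,I_d)$, with $1\le d<T$. Let $E_1,E_2,\dots\sim\mathcal N(0,\sigma^2I_T)$ be independent of each other and of $X$. Starting from $Y_1=Xw^*+E_1$, round $n$ computes

$$\hat w_n=X^\dagger Y_n,\qquad r_n=Y_n-X\hat w_n,\qquad Y_{n+1}=M_n(X\hat w_n+E_{n+1})+(I-M_n)Y_n .$$

This is the process of Zhu et al. We add only their algorithm's selection rule: a label is edited when its likelihood under the fitted model reaches a threshold. For a Gaussian likelihood, this means

$$M_n=\operatorname{diag}\big(\mathbf 1\{|r_{n,i}|\le\tau\sigma\}\big)$$

for some $\tau>0$. Editing *stops* at the first round with $M_n=0$.

### 3.2 Theoretical Analysis

**Notation and Preliminaries.** Let $\varphi$ be the density of $Z\sim\mathcal N(0,1)$, and set

$$\eta=\mathbb P(|Z|\le\tau),\qquad q=1-\eta,\qquad \kappa=\frac{\tau\varphi(\tau)}{q}.$$

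The quantity $\kappa$ increases with $\tau$. It equals $2$ at $\tau\approx1.81$ and $4$ at $\tau\approx2.68$.

Write $w_n=(\hat w_n-w^*)/\sigma$ and $w_0=0$, and define

$$m_n=\max_{t\le n}|w_t|,\qquad K_{k,n}=\operatorname{conv}(w_k,\dots,w_n),\qquad K_n=K_{0,n}.$$

A compact convex set $K$ has support function $h_K(x)=\max_{v\in K}x\cdot v$ and *Steiner point*

$$s(K)=\mathbb E[x\,h_K(x)],\qquad x\sim\mathcal N(0,I_d).$$

The map $s$ commutes with translations, sends a segment to its midpoint, and is Lipschitz in the Hausdorff distance.

We give label $i$ a stack of independent standard normal *draws* $e_{i,1},e_{i,2},\dots$. The first is its original noise, in units of $\sigma$, and each edit uses the next. This does not change the law of the process. Put

$$N_i=\min\{k:|e_{i,k}|>\tau\},\qquad \xi_n=\frac1T\sum_i x_i\,e_{i,n\wedge N_i}.$$

**Test Error.** We use $E_{test}(\hat w)=\mathbb E|\hat w-w^*|^2$. All proofs are in Appendix A. The first result answers Q1.

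**Proposition 1.** *For every $\tau$ and almost every $X$, editing stops almost surely, and $\sup_n\mathbb E[|\hat w_n-w^*|^2\mid X]<\infty$.*

A finite bound therefore exists for every threshold, however poorly chosen. To find its size, we first describe how the fit moves.

**Theorem 2.** *Fix $d$, $\tau$ and $\delta>0$. There is $c>0$ such that, with probability tending to one as $T\to\infty$, every $n\ge0$ with $m_n\le c$ satisfies*

$$|w_{n+1}-\xi_{n+1}-\Psi_n|\le\delta m_n+T^{-2/3},$$

*where*

$$\Psi_n=\eta^nw_n+\sum_{k=1}^nq\eta^{k-1}\Big[w_{k-1}-2\kappa\big(s(K_{k,n})-w_{k-1}\big)\Big].$$

Once the error is large compared with its early values, this says

$$w_{n+1}\approx\xi_{n+1}-2\kappa\,s(K_n).$$

The mechanism is as follows. A label just outside the band pulls the fit toward itself. If the fit comes close enough, the label is resampled, its pull disappears, and the fit recoils. Whether this has happened by round $n$ depends on the trajectory only through its convex hull. A strong recoil then releases labels on the opposite side.

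### 3.3 Test Error Under Confidence-Based Editing

**Theorem 3 (fixed dimension).** *Fix $d$ and $\tau$, and let $T\to\infty$.*

*(a) If $\kappa<2$, or if $d=1$ and $\kappa<4$, then*

$$\sup_{n\ge1}|\hat w_n-w^*|^2=O_{\mathbb P}(\sigma^2/T).$$

*(b) If $\kappa>4$, there is $c>0$ such that, for all large $T$,*

$$\mathbb P\Big(\max_{n\le\log_2T}|\hat w_n-w^*|>c\sigma\Big)\ge c.$$

In case (b), some generation $n\le\log_2T$ has $E_{test}(\hat w_n)\ge c^3\sigma^2/\log_2T$. By (1), purely synthetic training has error $O(\sigma^2\log T/T)$ at that generation. Protecting the tails can thus be worse than protecting nothing, by a factor of at least order $T/\log^2T$.

**Theorem 4 (proportional dimension).** *Fix $\tau$ and $\alpha\in(0,1)$, and let $T\to\infty$ with $d=\alpha T$.*

*(a) For every $\delta>0$ there is $\tau_0>0$ with the following property. If $\alpha,\tau\le\tau_0$ and $T$ is large, then with probability at least $1-\delta$ editing stops after fewer than $\delta T$ single-label edits, and*

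$$\sup_{n\ge1}|\hat w_n-w^*|^2\le\sigma^2\Big(\frac{2d}T+\tau^2\Big).$$

*(b) There is an absolute constant $C_0$ with the following property. If $\tau\ge2\sqrt{\log(1/\alpha)}+C_0$, then for some $c=c(\alpha)>0$, all large $T$ and all $n$,*

$$E_{test}(\hat w_n)\ge\frac{\sigma^2d}{10\,T}\,\min\{n,e^{cT}\}.$$

*With probability tending to one, editing does not stop within $e^{cT}$ rounds.*

Part (b) is the collapse rate (1), up to a constant factor. It shows that no bound of the form $C(\tau)\sigma^2d/(T-d-1)$ holds for confidence-based masks at all thresholds.

## 4. Conclusion

Confidence-based editing always stops, but the threshold decides whether it stops in time. Narrow bands keep the error small. Wide bands amplify sampling noise in fixed dimension and sustain collapse in proportional dimension.

Several limits remain. Theorem 3 leaves open $2\le\kappa\le4$ for $d\ge2$, and $\kappa=4$ for $d=1$. Its part (b) concerns an intermediate generation rather than the final one. The upper bounds in Theorems 3 and 4 hold in probability, and Theorem 4 does not locate the transition between its two ranges. Our results concern the linear model and do not give numerical thresholds for language models.

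## A. Proof

By translation and scaling, assume $w^*=0$ and $\sigma=1$. Let $H=XX^\dagger$ and $Q=I-H$. With $M_0=I$ and $r_0=0$, for all $n\ge0$,

$$r_{n+1}=Q\big((I-M_n)r_n+M_nE_{n+1}\big),\qquad X(w_{n+1}-w_n)=HM_n(E_{n+1}-r_n). \tag{2}$$

In A.2 and A.3, constants $C$ depend only on $d$ and $\tau$.

### A.1 Proof of Proposition 1

Each $Q_{ij}$ is a nonzero rational function of $X$, so $\Lambda=\max_j\sum_i2\tau/|Q_{ij}|$ is almost surely finite.

Suppose label $j$ is edited in round $n$. Condition on the past and on the other coordinates of $E_{n+1}$. By (2), the values of $E_{n+1,j}$ for which $M_{n+1}\ne0$ have Lebesgue measure at most $\Lambda$. Their probability is at most $\mathbb P(|Z|\le\Lambda/2)<1$. So, given $X$, the stopping time has a geometric tail.

An active round moves the fit by at most $\|X^\dagger\|(|E_{n+1}|+\tau\sqrt T)$. Minkowski's inequality finishes the proof. ∎

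### A.2 Proof of Theorem 2

The increments of $\xi$ are averages of independent centered terms that vanish unless $N_i>n$. Hence

$$\mathbb E|\xi_{n+1}-\xi_n|^2\le C\eta^n/T,\qquad \sup_n|\xi_n|=O_{\mathbb P}(T^{-1/2}). \tag{3}$$

Let $c\le\min(\delta,1/2)$ be a power of two, and let $\rho$ range over the powers of two in $[T^{-2/3}/2,c]$. We will bound the error by $C\delta\rho$ whenever $m_n\le\rho$. Taking the least such $\rho$ and rescaling $\delta$ then gives the theorem.

Write $\mathbb P_T$ for the average over labels. Let $F_\rho$ be a function of one label's covariate and stack, with $\mathbb E|F_\rho|^2=O(\rho)$. Chebyshev's inequality and $\sum_\rho(T\rho)^{-1}\to0$ give

$$\max_\rho\,\rho^{-1}|\mathbb P_TF_\rho-\mathbb EF_\rho|\to0\quad\text{in probability}. \tag{4}$$

**Step 1: one label.** Drop the index $i$ and suppose $m_n\le\rho$. Put $u_k=|e_k|-\tau$ and $\bar x_k=\operatorname{sign}(e_k)x$. Call draw $k$ *near* if $|u_k|\le2\rho|x|$.

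A draw made from the fit $w_b$ has residual $e_k-x\cdot(w_t-w_b)$ in round $t$. So, through round $n$, a draw that is not near is edited at the first opportunity if $u_k\le0$, and is never edited if $u_k>0$.

Let $N^{(k)}$ be the first index after $k$ with $|e|>\tau$, and let $N'=N^{(N)}$. We sort the labels into three classes.

- A label is *regular* if no draw $k\le N$ is near.
- A nonregular label is *exceptional* if $2\rho|x|>\tau$, or if two draws with index at most $N'$ are near.
- Every other label is *simple*.

A regular label has value $y_{n+1}=e_{(n+1)\wedge N}+x\cdot w_{n\wedge(N-1)}$. The same holds for a simple label whose near draw has index greater than $n$.

Consider a simple label with near draw $k\le n$. That draw is made from $w_{k-1}$. Since $2\rho|x|\le\tau$, its residual cannot pass beyond the opposite edge of the band. For $k\le t\le n$, it has therefore been edited by round $t$ exactly when

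$$u_k\le h_{L_{k,t}}(\bar x_k),\qquad L_{k,t}=K_{k,t}-w_{k-1}\subset B(0,2\rho).$$

The noise carried by the label $j$ rounds after that edit is $a_{k,j}=e_{(k+j)\wedge N^{(k)}}$. Its noise in $Y_{n+1}$ is thus

$$e_k+\sum_{j=1}^{n+1-k}(a_{k,j}-a_{k,j-1})\,\mathbf 1\{u_k\le h_{L_{k,n+1-j}}(\bar x_k)\}.$$

Replacing each indicator by $\mathbf 1\{u_k\le0\}$ gives $e_{(n+1)\wedge N}$. For convex $L\subset B(0,2\rho)$, define

$$g_{k,j,L}=\mathbf 1\{k\le N\}\,x\,(a_{k,j}-a_{k,j-1})\big(\mathbf 1\{u_k\le h_L(\bar x_k)\}-\mathbf 1\{u_k\le0\}\big).$$

This vanishes unless draw $k$ is near and $k+j\le N'$. For every label, write

$$xy_{n+1}=xe_{(n+1)\wedge N}+xx^\top w_{n\wedge(N-1)}+\sum_{\substack{k,j\ge1\\k+j\le n+1}}g_{k,j,L_{k,n+1-j}}+\mathrm{rem}. \tag{5}$$

The remainder is zero for regular labels and at most $2\rho|x|^2$ in norm for simple ones.

**Step 2: the remainder.** Let $B$ be the larger absolute value of the first two draws with $|e|>\tau+|x|$. The first of these draws is not edited through round $n$. Hence $B$ bounds all draws used so far, as well as all draws with index at most $N'$. Therefore

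$$|\mathrm{rem}|\le R_\rho:=2\rho|x|^2\mathbf 1\{\text{nonregular}\}+4|x|BN'^2\,\mathbf 1\{\text{exceptional}\}.$$

Given $x$, the variable $B$ is independent of $N$, $N'$ and the set of near indices, and $\mathbb E[B^2\mid x]\le C(1+|x|^2)$. Given $(x,N,N')$, the draws are independent, and each is near with probability at most $C\rho|x|$. The two indicators above thus have conditional means at most $CN\rho|x|$ and $CN'^2\rho^2|x|^2$.

Since $N'$ has a geometric tail, $\mathbb ER_\rho+\mathbb ER_\rho^2\le C\rho^2$. By (4), the average remainder is at most $C\delta\rho$.

**Step 3: uniformity in $L$.** The terms of (5) with $k+j>\ell$ have total norm at most

$$2|x|BN'^2\,\mathbf 1\{N'>\ell,\ \text{nonregular}\}.$$

This envelope has second moment $O(\rho)$, and its mean is at most $\delta\rho$ for a large fixed $\ell$.

For $k+j\le\ell$, take a finite $\varepsilon$-net, in Hausdorff distance, of the compact convex subsets of $B(0,2)$, and scale it by $\rho$. If $L$ is within $\varepsilon\rho$ of the net element $L'$, then

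$$|g_{k,j,L}-g_{k,j,L'}|\le|x|\big(|e_{k+j}|+|e_{k+j-1}|\big)\mathbf 1\{|u_k-h_{L'}(\bar x_k)|\le\varepsilon\rho|x|\}.$$

The right side has mean at most $C\varepsilon\rho$. Both it and $g_{k,j,L'}$ have second moment $O(\rho)$.

Take $\varepsilon=\delta/\ell^2$ and apply (4) to these finitely many families. We may then replace every $\mathbb P_Tg_{k,j,L}$ by $\mathbb Eg_{k,j,L}$ at a total cost of $C\delta\rho$. This holds simultaneously for all choices of the sets $L$, including the random ones in (5).

**Step 4: the means.** For $j\ge2$, the difference $a_{k,j}-a_{k,j-1}$ is an odd function of the draws after $k$, so $\mathbb Eg_{k,j,L}=0$. For $j=1$ it equals $e_{k+1}-e_k$, and

$$\mathbb Eg_{k,1,L}=-\eta^{k-1}\sum_\pm\pm\,\mathbb E\Big[x\int_0^{h_L(\pm x)}(\tau+u)_+\varphi(\tau+u)\,du\Big]=-\eta^{k-1}\big(2\kappa q\,s(L)+O(\rho^2)\big).$$

A second moment bound on each term also gives

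$$\mathbb E\sum_k\big\|\mathbb P_T[xx^\top\mathbf 1\{N=k\}]-q\eta^{k-1}I\big\|\le CT^{-1/2}.$$

Averaging (5) now yields

$$(X^\top X/T)\,w_{n+1}=\xi_{n+1}+\Psi_n+O(\delta\rho).$$

Finally, $X^\top X/T=I+O_{\mathbb P}(T^{-1/2})$ and $|\Psi_n|\le C\rho$. By (3), removing this matrix costs $O_{\mathbb P}(T^{-1}+T^{-1/2}\rho)=o_{\mathbb P}(\rho)$, uniformly in $n$ and $\rho$. ∎

### A.3 Proof of Theorem 3

The sets $K_{k,n}$ and $K_n$ are within Hausdorff distance $2m_k$. Hence, for every $\ell$,

$$|\Psi_n+2\kappa s(K_n)|\le C(m_{n\wedge\ell}+\eta^\ell m_n).$$

Given $\delta\in(0,1)$, Theorem 2 therefore provides $\ell$ and $c$ such that, with probability tending to one, whenever $m_n\le c$,

$$w_{n+1}=-2\kappa s(K_n)+z_n,\qquad|z_n-\xi_{n+1}|\le\delta m_n+Cm_{n\wedge\ell}+T^{-2/3}. \tag{6}$$

Induction over the first $\ell$ rounds gives, also with probability tending to one,

$$m_\ell\le C_\ell\Big(\max_{n\le\ell}|\xi_n|+T^{-2/3}\Big). \tag{7}$$

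The next two lemmas are deterministic. They concern any sequence with $w_0=0$ and $w_{t+1}=-2\kappa s(K_t)+z_t$.

**Lemma 5.** *If $\kappa<2$, or if $d=1$ and $\kappa<4$, there is $A=A(d,\kappa)\ge1$ such that $m_n\le A\max_{t<n}|z_t|$ for all $n$.*

*Proof.* Let $\zeta=\max_{t<n}|z_t|$, which we may assume positive.

*Case $\kappa<2$.* Put $s_t=s(K_t)$ and $D_t=\operatorname{dist}(w_t,K_{t-1})$. Also put

$$g_t=h_{K_t}-h_{K_{t-1}}=(x\cdot w_t-h_{K_{t-1}})_+,\qquad\Delta_t=s_t-s_{t-1}=\mathbb E[xg_t].$$

If $v$ is the point of $K_{t-1}$ nearest to $w_t$, then $0\le g_t\le(x\cdot(w_t-v))_+$. Thus $\pi_t=\mathbb P(g_t>0)\le1/2$. For a unit vector $\theta$, Cauchy–Schwarz gives $\theta\cdot\Delta_t\le\mathbb E[(\theta\cdot x)_+g_t]\le D_t/2$. So $|\Delta_t|\le D_t/2$.

The gradient of $h_{K_{t-1}}$ lies in $K_{t-1}$ almost everywhere. Gaussian integration by parts therefore gives $\Delta_t=\mathbb E\nabla g_t=\pi_t(w_t-v_t)$ for some $v_t\in K_{t-1}$. It follows that $w_t-\lambda\Delta_t\in K_t$ for $0\le\lambda\le2$. Since $w_{t+1}=w_t-2\kappa\Delta_t+z_t-z_{t-1}$, we obtain

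$$D_{t+1}\le(\kappa-1)_+D_t+2\zeta.$$

As $D_1\le\zeta$, we have $D_t\le C\zeta$ for all $t\le n$.

Where $g_t>0$, we have $x\cdot w_t>h_{K_{t-1}}(x)\ge0$. Hence $w_t\cdot\Delta_t\ge0$, which gives $2\kappa s_{t-1}\cdot\Delta_t\le\zeta|\Delta_t|$. Therefore

$$|s_t|^2-|s_{t-1}|^2=2s_{t-1}\cdot\Delta_t+|\Delta_t|^2\le C\zeta|\Delta_t|.$$

The $g_t$ are nonnegative and telescope, so $\sum_{t\le n}|\Delta_t|\le\mathbb E[|x|h_{K_n}(x)]\le d\,m_n$. We conclude that $m_n\le C\sqrt{\zeta m_n}+\zeta$, which proves this case.

*Case $d=1$, $\kappa<4$.* Write $K_t=[-b_t,a_t]$, so that $w_{t+1}=\kappa(b_t-a_t)+z_t$. Put $\gamma=(1-\kappa/4)/2$. At the first time with $m_t\ge\zeta/\gamma$, if there is one, we have $m_t\le5\zeta/\gamma$.

From then on, track $\theta_t=\min(a_t,b_t)/m_t\in[0,1]$. If $m_{t+1}=m_t$, then $\theta_{t+1}\ge\theta_t$. Otherwise the shorter side of $K_t$ overtakes the longer one, and $m_{t+1}\le(\kappa(1-\theta_t)+\gamma)m_t\le5m_t$. In that event $\theta_{t+1}=m_t/m_{t+1}$, so

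$$\theta_{t+1}-\theta_t\ge\frac{1-\kappa\theta_t(1-\theta_t)-\gamma\theta_t}{\kappa(1-\theta_t)+\gamma}\ge\frac\gamma5 .$$

Thus $m_t$ increases at most $5/\gamma$ more times, each time by a factor at most $5$. ∎

**Proof of part (a).** Use (6) with $\delta=1/(2A)$, and put $\zeta_T=\sup_n|\xi_n|+Cm_\ell+T^{-2/3}$. By (3) and (7), $\zeta_T=O_{\mathbb P}(T^{-1/2})$. If $m_n\le c$, Lemma 5 gives $m_{n+1}\le m_n/2+A\zeta_T$. With probability tending to one, $2A\zeta_T\le c$. Induction then gives $m_n\le2A\zeta_T$ for all $n$. ∎

**Lemma 6.** *If $\kappa>4$, there is $\varepsilon=\varepsilon(d,\kappa)\in(0,1)$ with the following property. Suppose that $v\ne0$, that $m_\ell\le\varepsilon|v|$, and that $|z_t-v|\le\varepsilon(m_t+|v|)$ for $\ell\le t<n$, where $n>\ell$. Then $m_n\ge\varepsilon2^{n-\ell}|v|$.*

*Proof.* Scale so that $|v|=1$, and count time from $\ell$. The polynomial $\lambda^2-\kappa\lambda+\kappa$ has roots $R>2>R'>0$.

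First take $\varepsilon=0$. The vectors $w_t-v/(1+2\kappa)$ are multiples of $v$. Write their successive ratios as $-\lambda_t$. Then $\lambda_1=2\kappa$, and $\lambda_{t+1}=\kappa(1-1/\lambda_t)$ as long as $K_t=[w_{t-1},w_t]$. This recursion keeps $\lambda_t>R$, so the description of $K_t$ persists. It also gives $\lambda_t\downarrow R$.

Now fix a small $\theta>0$. Call time $t$ *good* if:

1. $|w_t|\ge\theta^{-2}$;
2. $|w_t+Rw_{t-1}|\le\theta|w_t|$;
3. $K_{t-2}$ lies within distance $\theta|w_t|$ of the segment $[-w_t/R^2,\,w_t/R^2]$.

For $\varepsilon=0$, these conditions hold strictly at some time $t_0$. Since $s$ is Lipschitz, $t_0$ is still good for small $\varepsilon>0$. We may also require $\varepsilon\le\min(\theta^2,2^{-t_0-1})$ and $|w_1|\ge1/2$. It remains to show that if $t$ is good, then $t+1$ is good and $|w_{t+1}|\ge2|w_t|$.

At a good time, $m_t=|w_t|$. Conditions 2 and 3 give

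$$0\le h_{K_t}(x)-h_{[w_{t-1},w_t]}(x)\le\Big(2\theta|x||w_t|-(R^{-1}-R^{-2})|x\cdot w_t|\Big)_+ .$$

The right side vanishes outside a set of directions of measure $O(\theta)$. Hence $s(K_t)=(w_t+w_{t-1})/2+O(\theta^2|w_t|)$. Also $|z_t|=O(\theta^2|w_t|)$. Using $R+R'=RR'=\kappa$, we get

$$w_{t+1}+Rw_t=-R'(w_t+Rw_{t-1})+O(\theta^2|w_t|).$$

For small $\theta$, the right side has norm at most $2\theta|w_t|$. So $|w_{t+1}|\ge(R-2\theta)|w_t|\ge2|w_t|$, and conditions 1 and 2 hold at $t+1$.

Finally, $K_{t-1}$ lies within $\theta|w_t|$ of $[-w_t/R,w_t/R]$. That segment lies within $\theta|w_{t+1}|/4$ of $[-w_{t+1}/R^2,w_{t+1}/R^2]$. This gives condition 3. ∎

**Proof of part (b).** Use (6) with $\delta=\varepsilon$ from Lemma 6. Fix a unit vector $u$, put $v=u/\sqrt T$, and consider the event

$$\mathcal E=\Big\{\sup_n\big|\sqrt T\xi_n-u\mathbf 1\{n>\ell\}\big|<\varepsilon'\Big\}.$$

Take $\varepsilon'$ small and $T$ large. On $\mathcal E$, the bounds (6) and (7) imply the hypotheses of Lemma 6 as long as $m_{n-1}\le c$. Hence $m_n>c$ for some $n\le\frac12\log_2T+O(1)$.

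It remains to show that $\liminf\mathbb P(\mathcal E)>0$. By the central limit theorem and (3), $\sqrt T\xi$ converges in law to a centered Gaussian element of the separable Banach space of convergent sequences.

The covariance of $xe_{n\wedge N}$ with $(u\cdot x)e_N\mathbf 1\{N=\ell+1\}$ is a fixed positive multiple of $u\mathbf 1\{n>\ell\}$. So this sequence belongs to the Cameron–Martin space of the limit. Every open ball around a Cameron–Martin vector has positive Gaussian measure (Bogachev, 1998). The portmanteau theorem completes the proof. ∎

### A.4 Proof of Theorem 4

**Lemma 7.** *Let $\beta_k=(k/T)\log(eT/k)$. There is an absolute constant $C$ such that, with probability tending to one, all $k\le T$ and all sets $S$ with $|S|\le k$ satisfy*

$$\|H_{SS}-\alpha I\|\le\epsilon_k:=C\big(\sqrt{\alpha\beta_k}+\beta_k\big).$$

*Proof.* For a fixed unit vector $u$, the variable $u^\top Hu$ has the law of $\chi^2_d/(\chi^2_d+\chi^2_{T-d})$, with independent summands. The inequality $\mathbb P(|\chi_j^2-j|>2\sqrt{jt}+2t)\le2e^{-t}$ (Laurent & Massart, 2000) gives

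$$\mathbb P\Big(|u^\top Hu-\alpha|>C\big(\sqrt{\alpha t/T}+t/T\big)\Big)\le6e^{-t}.$$

Take $t=5T\beta_k$. Apply a union bound over $k$, over the at most $(eT/k)^k$ supports, and over a $1/4$-net of size at most $9^k$ on each support. ∎

Below we condition on a design satisfying Lemma 7.

**Proof of part (a).** Choose $A\ge1$ large in terms of $\delta$, and then $\tau_0$ small in terms of $A$ and $\delta$. Constants $C$ may depend on $A$. Put

$$\omega=\tau+A\sqrt\alpha,\qquad J=\lceil A\omega T\rceil .$$

Order the edits within each round by label index, and refuse all edits after the $J$-th. We will show that this capped process makes fewer than $J$ edits, in which case it equals the true process.

*Step 1: a variation inequality.* For a sequence $v=(v_t)_{t\ge1}$ in $\mathbb R^T$, define

$$\|v\|_*^2=\sup\sum_a|v_{t_a}(i_a)-v_{t'_a}(i_a)|^2 .$$

The supremum is over families of at most $J$ pairs of a coordinate $i_a$ and a time interval $[t'_a,t_a]$. Intervals with the same coordinate may share only endpoints. We claim that if $v$ has at most $J$ single-coordinate changes, then

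$$\|Hv\|_*\le\gamma\|v\|_*,\qquad\gamma=C\omega\log(1/\omega). \tag{8}$$

Fix a family. List its endpoints and the changes of $v$ in time order, with right endpoints before simultaneous left endpoints. Pad the list to a length that is a power of two and at most $6J$.

Each interval occupies a run of positions. Split this run into maximal dyadic blocks, of which there are at most two of each length. A block of length $k$ is used by at most $2k$ intervals, because it or its parent contains an endpoint of each. These intervals have distinct coordinates.

The change $\Delta_B$ of $v$ across such a block has at most $k$ nonzero entries. Over all blocks of length $k$, we have $\sum_B|\Delta_B|^2\le\|v\|_*^2$. These blocks therefore contribute a vector of norm at most $\sqrt2\,\epsilon_{3k}\|v\|_*$ to the increments of $(H-\alpha I)v$. Summing over dyadic $k\le6J$ and adding $\alpha\|v\|_*$ proves (8).

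Lemma 7 also gives $|Hu|^2\le\gamma|u|^2$ for every $J$-sparse $u$.

*Step 2: repeated edits.* Let $\nu_1,\dots,\nu_J$ be independent standard normals that the edits consume in order. With probability tending to one,

$$\sum\nu_a^2\le2J,\qquad\sum\nu_a^4\le4J,\qquad\#\{a:|\nu_a|\le2\sqrt\gamma\}\le2\sqrt\gamma J .$$

Put $f_t=HY_t$ and write $Y_t-Y_1=G_t+P_t+W_t$. Here $G$ collects the new noise at each label's first edit, $P$ collects minus the residual at that edit, and $W$ collects all later changes. Then $\|G\|_*^2\le2J$ and $\|P\|_*^2\le\tau^2J$.

Let $J_2$ count the edits that are not first edits. Let $\mathcal R$ be the set of all edits of labels that are edited more than once, so $|\mathcal R|\le2J_2$. A label edited in round $t$ takes the value $f_t(i)+\nu_a$, and therefore

$$\|W\|_*\le\|f\|_*+2\Big(\sum_{a\in\mathcal R}\nu_a^2\Big)^{1/2}. \tag{9}$$

By (8), $\|f\|_*\le\gamma(C\sqrt J+\|f\|_*)$. Thus $\|f\|_*\le C\gamma\sqrt J$.

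Since $\tau\le\sqrt\gamma$, a repeated edit requires one of two events. Either the previous noise was at most $2\sqrt\gamma$ in size, or $f(i)$ has moved by more than $\sqrt\gamma$ since the previous edit. Hence

$$J_2\le2\sqrt\gamma J+\|f\|_*^2/\gamma\le C\sqrt\gamma J.$$

Cauchy–Schwarz now gives $\sum_{\mathcal R}\nu_a^2\le C\gamma^{1/4}J$. For $U=P+W$, (9) and (8) yield

$$\|U\|_*^2\le C\gamma^{1/4}J,\qquad\|HU\|_*^2\le C\gamma^{9/4}J. \tag{10}$$

*Step 3: first edits.* If label $i$ is first edited in round $t$, then at least one of the following holds:

$$|r_{1,i}|\le3\omega,\qquad\max_{t'}|(HG_{t'})_i|>\omega,\qquad|(HU_t)_i|>\omega .$$

For large $T$, Lemma 7 gives $H_{ii}\le2\alpha$. Since $r_{1,i}\sim\mathcal N(0,1-H_{ii})$, the first alternative holds for at most $4\omega T\le4J/A$ labels on average.

The sequence $HG$ is a martingale, so Doob's inequality gives $\mathbb E\sum_i\max_t(HG_t)_i^2\le8\alpha J$. The second alternative thus holds for at most $8J/A^2$ labels on average.

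For large $A$, Markov's inequality shows that, with probability at least $1-\delta/2$, both counts are at most $J/8$ and $\max_t|HG_t|^2\le A\alpha J$.

By (10), the third count is at most $C\gamma^{9/4}J/\omega^2$. For small $\omega$, both this count and $J_2$ are at most $J/8$. The total number of edits is then at most $J/2<\delta T$, and the cap is never reached.

*Step 4: the error.* On the same event, for all $t$,

$$|f_t-f_1|^2\le2A\alpha J+C\gamma^{5/4}J\le\tfrac1{20}(\alpha+\tau^2)T .$$

The last inequality holds for small $\tau_0$, because the middle expression is $o(\omega^2)T$ as $\omega\to0$, and $\omega^2\le2A^2(\alpha+\tau^2)$.

With probability tending to one, $X^\top X\succeq(T/2)I$. Also $|w_1|^2\to\alpha/(1-\alpha)$ in probability. Therefore

$$|w_t|^2\le\tfrac32|w_1|^2+3|w_t-w_1|^2\le2\alpha+\tau^2. \qquad∎$$

**Proof of part (b).** Put $b=c_0\alpha/\log(e/\alpha)$. For a small absolute $c_0\le1/2$, Lemma 7 gives

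$$0.9\,\alpha I\preceq H_{SS}\preceq1.1\,\alpha I\qquad\text{whenever }|S|\le bT.$$

*Step 1: few labels are protected.* Let $F_n$ be the set of labels not edited in round $n$. Put $p=(I-M_n)r_n$, $V_n=|p|^2$ and $V^*=\tau^2bT$. Suppose $V_n\le V^*$, so that $|F_n|\le V_n/\tau^2\le bT$.

By (2), given the past, $r_{n+1}$ is Gaussian with mean $\mu=Qp$. Its coordinates have variance at most $1$, and at most $H_{ii}\le1.1\alpha$ for $i\in F_n$. For $i\notin F_n$, we have $\mu_i=-(Hp)_i$.

Let $\chi(t)$ equal $0$ for $|t|\le\tau-1$, equal $|t|$ for $|t|\ge\tau$, and interpolate linearly in between. Then $\chi$ is $\tau$-Lipschitz, $\chi(t)\le|t|$, and $V_{n+1}\le|\chi(r_{n+1})|^2$. The conditional mean of $\chi(r_{n+1,i})^2$ is at most:

- $\mu_i^2+1.1\alpha$, if $i\in F_n$;
- $\frac54\mu_i^2$, if $i\notin F_n$ and $|\mu_i|\ge2$;
- $\psi:=\mathbb E[(|Z|+2)^2\mathbf 1\{|Z|\ge\tau-3\}]$, otherwise.

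We have $|\mu|^2=V_n-|Hp|^2$ and $|Hp|^2\ge0.9\alpha V_n$. Summing over $i$, for $\tau\ge4$,

$$\mathbb E\big[|\chi(r_{n+1})|^2\mid\text{past}\big]\le V_n-\tfrac34|Hp|^2+1.1\alpha V_n/\tau^2+T\psi\le(1-\alpha/2)V_n+T\psi .$$

Since $\psi\le C\tau e^{-(\tau-3)^2/2}$, the assumption on $\tau$ gives $T\psi\le\alpha V^*/4$ when $C_0$ is large. The conditional mean of $|\chi(r_{n+1})|$ is then at most $(1-\alpha/8)\sqrt{V^*}$.

This norm is a $\tau$-Lipschitz function of $E_{n+1}$. Gaussian concentration gives

$$\mathbb P(V_{n+1}>V^*\mid\text{past})\le e^{-\alpha^2bT/128}.$$

Start from $V_0=0$ and put $c=\alpha^2b/256$. With probability at least $1-e^{-cT}$, we have $|F_t|\le bT\le d/2$ for all $t\le e^{cT}$. In particular, editing has not stopped.

*Step 2: noise that the masks cannot detect.* Let $\Pi_t$ be the orthogonal projection onto the vectors in the range of $X$ that vanish on $F_t$. Its rank is at least $d-|F_t|$. Realize the noise as

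$$E_{t+1}=\Pi_tg_t+(I-\Pi_t)g'_t,$$

where all $g_t$ and $g'_t$ are independent standard Gaussian vectors.

Since $M_t\Pi_t=\Pi_t$ and $Q\Pi_t=0$, (2) shows that all residuals, masks and projections are functions of $X$ and $(g'_t)$ alone. Given these, $Xw_n$ is a fixed vector plus $\sum_{t<n}\Pi_tg_t$. Therefore

$$\mathbb E\big[|Xw_n|^2\mid X\big]\ge\sum_{t<n}\mathbb E[\operatorname{rank}\Pi_t\mid X]\ge(1-e^{-cT})\,\frac d2\,\min\{n,e^{cT}\}.$$

With probability tending to one, $X$ satisfies both Lemma 7 and $\|X\|^2\le4T$. Dividing by $4T$ and averaging over $X$ proves the claim. ∎

## B. More Related Work

Turgeman & Tirer (2026) give a sharp consistency criterion for accumulated data with a vanishing real fraction. Their mixing schedule does not depend on the data. Qiao et al. (2026) show that selecting samples near a fixed target can accelerate the loss of diversity. In our setting, selection follows the moving fit and preserves outliers.

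The closest precedent in method is Johansen & Nielsen (2013). They iterate least squares after discarding large residuals, and prove tightness from a stochastic recursion with a uniformly small remainder. Theorems 2 and 3(a) follow that plan. Their data never change, so their recursion involves only the previous fit. Overwriting is irreversible, which is why ours involves the convex hull of the whole trajectory. For $d=1$, it resembles a process perturbed at its extrema (see Kosygina et al., 2022).

Three tools are borrowed. Stacks of pre-drawn instructions go back to Diaconis & Fulton (1991). The telescoping bound on the movement of Steiner points of nested bodies, used in Lemma 5, appears in Bubeck et al. (2020). The proof of (8) uses the Rademacher–Menshov decomposition, whose variational form is treated by Lewko & Lewko (2012).
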